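# Kernel K-Means Clustering in Three Rounds of Kernel Evaluations: Optimal Relative-Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel $k$-means clustering becomes practical on large data sets when the kernel matrix is replaced by a Nyström approximation. With uniformly sampled landmarks, all kernel evaluations can be made in one parallel round, but the relative-error guarantee depends on the coherence of the matrix. Known coherence-free methods with a near-optimal number of evaluations use a number of rounds that grows with the problem size.

This work asks how many rounds are needed, and shows that the answer is three. For every kernel and every set of $n$ points, $\mathcal O(nk/\epsilon)$ evaluations made in three rounds yield $\mathcal O(k/\epsilon)$ features on which any $\gamma$-approximate linear $k$-means algorithm attains the ratio $\gamma(1+\epsilon)$ for the kernel objective. This count matches the known lower bound for fully adaptive algorithms, with no logarithmic loss. For fixed $\epsilon$, two rounds cost $\Theta(n^{4/3}k^{2/3})$ evaluations.

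The algorithm gives different points different sets of landmarks. Reading partial columns is essential: a method that reads whole columns in a fixed number $r$ of rounds needs $\Theta(nk(n/k)^{1/r})$ evaluations.

**Keywords:** kernel $k$-means clustering, the Nyström method, adaptivity, query complexity

## 1. Introduction

Kernel $k$-means clustering groups $n$ data points by applying the $k$-means criterion to their feature vectors $\phi_1,\dots,\phi_n$. It seeks a partition $J_1,\dots,J_k$ of $[n]$ that minimizes

$$
\sum_{j=1}^k\sum_{i\in J_j}\Big\|\phi_i-\frac1{|J_j|}\sum_{l\in J_j}\phi_l\Big\|^2. \tag{1}
$$

The feature vectors are accessible only through the kernel matrix $K=[\langle\phi_i,\phi_j\rangle]_{ij}$, which is too expensive to form when $n$ is large.

Wang, Gittens and Mahoney (2019) proved that it suffices to run linear $k$-means on Nyström features. With uniformly sampled landmarks, their method loses a factor $1+\epsilon$ and evaluates $\tilde{\mathcal O}(\mu nk/\epsilon^2)$ entries, where $\mu$ is the coherence of the dominant eigenspace of $K$. All these entries can be requested at once. Their distributed experiments show the value of this: the Nyström stage sped up in proportion to the number of machines, while the iterative stages slowed down. The drawback is that a few unusual points can make $\mu$ so large that the bound exceeds $n^2$.

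Choosing landmarks adaptively removes the dependence on $\mu$, but each batch of evaluations must then wait for the previous one. This raises the following question.

> *How many rounds of kernel evaluations does relative-error kernel $k$-means need, if nothing is assumed about the data and the total number of evaluations is to be optimal?*

We show that three rounds are necessary and sufficient. The first two rounds find a few landmarks that describe all but a small set $B$ of points. The points of $B$ are too numerous to serve as landmarks for everyone, and the important ones among them are still unknown. In the third round we therefore use $B$ as landmarks only for the points with the largest residuals. The Gram matrix of the resulting features can be very far from $K$, but we prove that clustering them is nearly optimal.

**Table 1.** Order of the number of kernel evaluations needed for a $(1+\epsilon)$-approximate clustering. Here $\epsilon$ is a small constant, $k\ge r+3$ for $r$ rounds, and $n$ is large compared with $k$.

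| Access to $K$ | 1 round | 2 rounds | 3 rounds | fixed $r\ge3$ rounds |
|---|---|---|---|---|
| diagonal and whole columns | $n^2$ | $n^{3/2}k^{1/2}$ | $n^{4/3}k^{2/3}$ | $nk(n/k)^{1/r}$ |
| arbitrary entries | $n^2$ | $n^{4/3}k^{2/3}$ | $nk$ | $nk$ |

### 1.1 Contributions

We introduce *two-tier Nyström features* and bound their effect on the cost of every partition (Theorem 1). The bound is deterministic, and it allows the badly approximated points to have arbitrarily large norms.

Our main result is a polynomial-time, three-round reduction from kernel $k$-means to linear $k$-means that uses $\mathcal O(nk/\epsilon)$ evaluations (Theorem 2). It is simultaneously optimal in evaluations and in rounds.

We also give an optimal two-round algorithm for fixed $\epsilon$ (Theorem 3), and we determine the trade-off between rounds and evaluations for methods that read whole columns (Theorem 4).

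### 1.2 Relation to Prior Work

The best published bound that we know for general kernels is due to Musco and Musco (2017). Their recursive ridge leverage score sampling uses $\mathcal O(\frac{nk}\epsilon\log\frac k\epsilon)$ evaluations, and its recursion has depth logarithmic in $n$. Fernández, Woodruff and Yasuda (2019, Theorem 4.5) proved that $\Omega(nk/\epsilon)$ evaluations are needed for large $n$, however many rounds are allowed.

Theorem 2 closes the gap between these bounds. If rounds are not counted, the gap can also be closed by following the $\mathcal O(k)$ sequential sampling steps of Aggarwal et al. (2009) with the adaptive sampling of Deshpande et al. (2006). The difficulty addressed here is to do so in three rounds.

Rounds have been studied for learning a hidden partition from same-cluster queries, which corresponds to instances where (1) has minimum zero. Black, Mazumdar and Saha (2025) found the deterministic trade-off. Chakrabarty, Dudeja and Saulpic (2026) gave a randomized three-round algorithm with $\mathcal O(nk\log n)$ queries. It solves a sample, classifies the other points, and then solves the leftovers. Indyk (1999) used the same plan for a bicriteria constant-factor approximation to $k$-median.

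Our algorithm starts from this plan. In partition learning, a point that matches a representative is settled for good. For a general kernel every point keeps a residual, and a $1+\epsilon$ guarantee must account for its interaction with the leftovers. Theorem 1 does this. The lower bounds in Theorem 3 have the same form as those for partition learning, and we claim no novelty for them.

Our lemmas adapt several known tools: volume sampling (Deshpande et al., 2006; Guruswami and Sinop, 2012), the exchange argument for uniform samples (Cohen et al., 2015b), approximate matrix multiplication (Drineas et al., 2006), and the barrier method (Batson et al., 2012). The passage from preserved costs to approximation ratios follows Cohen et al. (2015a).

### 1.3 Paper Organization

Section 2 fixes the notation and the model. Section 3 states the main results, and Section 4 compares them with methods that read whole columns. Section 5 concludes. The appendices contain the proofs.

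## 2. Notation

**Residuals.** The matrix $\Phi$ has rows $\phi_1,\dots,\phi_n$, so that $K=\Phi\Phi^T$. For $L\subseteq[n]$, let $\Pi_L$ be the orthogonal projection onto $\operatorname{span}\{\phi_i:i\in L\}$. The residual of point $i$ is

$$
\rho_i(L)=\|(I-\Pi_L)\phi_i\|^2=K_{ii}-K_{iL}K_{LL}^\dagger K_{Li}.
$$

**Clustering costs.** The indicator matrix $X$ of a $k$-partition has a column $\mathbf 1_J/\sqrt{|J|}$ for each nonempty cluster $J$. For a matrix $Y$ with $n$ rows, put

$$
\operatorname{cost}(X;Y)=\|Y-XX^TY\|_F^2=\|Y\|_F^2-\|X^TY\|_F^2 .
$$

Then (1) equals $\operatorname{cost}(X;\Phi)$. We fix a minimizer $X_\star$. Let $T$ be the sum of the eigenvalues of $K$ after the $k$ largest. Since $XX^T$ has rank at most $k$,

$$
T\le\operatorname{cost}(X;\Phi)\quad\text{for every }X. \tag{2}
$$

A linear $k$-means algorithm is *$\gamma$-approximate* if its output always costs at most $\gamma$ times the minimum.

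**Rounds.** In each round an algorithm requests a set of entries of $K$, chosen using its random bits and the answers from earlier rounds. Bounds on the number of entries hold for every run. Running times count exact arithmetic operations.

**Sampling.** A *$p$-sample* of a set contains each element independently with probability $p$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

## 3. Our Main Results: Two-Tier Features and Kernel $k$-Means in Three Rounds

Section 3.1 presents the structural result. Section 3.2 uses it to obtain the three-round algorithm, and Section 3.3 treats one and two rounds.

### 3.1 Two-Tier Nyström Features

Split $[n]$ into sets $H$, $M$ and $N$ of heavy, middle and negligible points. Let $L\subseteq[n]$ and $B\subseteq H$ be sets of landmarks. The *two-tier Nyström features* are the rows of the matrix $\Psi$ given by

$$
\psi_i=\begin{cases}\Pi_{L\cup B}\,\phi_i,& i\in H\cup M,\\ \Pi_L\,\phi_i,& i\in N.\end{cases} \tag{3}
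$$

Their coordinates in an orthonormal basis can be computed from the entries of $K$ in $[n]\times L$ and $(H\cup M)\times B$. If $N=\emptyset$, they are the usual Nyström features.

Write $r_i=(I-\Pi_L)\phi_i$ and $R=\Phi(I-\Pi_{L\cup B})$, and define

$$
V=\sum_{i\notin H}\|r_i\|^2,\qquad \tau=\max_{i\in N}\|r_i\|^2,\qquad \nu=\text{the sum of the $k$ largest eigenvalues of }\sum_{i\notin H}r_ir_i^T .
$$

**Theorem 1 (Two-Tier Features).** *Let $\alpha=\|\Phi\|_F^2-\|\Psi\|_F^2\ge0$. Every $k$-partition satisfies*

$$
\operatorname{cost}(X;\Psi)+\alpha=\operatorname{cost}(X;\Phi)+\|X^TR\|_F^2+\xi(X),
$$

*where $\xi(X)=0$ if $N=\emptyset$, and otherwise*

$$
|\xi(X)|\le\nu+2\sqrt{\min\{|H|\tau,\ \nu\}}\,\Big(\sqrt{\operatorname{cost}(X;\Phi)}+\sqrt V\Big).
$$

**Remark 1.** The entries of $K-\Psi\Psi^T$ in $H\times N$ can grow without bound with the norms of the heavy points. Theorem 1 therefore does not follow from a bound on the matrix approximation error. It uses a property of partitions: such an entry matters only when a heavy point shares a cluster with points of small residual, and the partition then already pays for the distance between them.

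### 3.2 Main Result for Kernel $k$-Means

The algorithm uses one subroutine three times. For $S\subseteq[n]$, let $e_j(S)=\sum_{L\subseteq S,\,|L|=j}\det K_{LL}$. The procedure $\mathsf{Screen}(S)$ uses only $K_{SS}$, and returns landmarks $L\subseteq S$ and a threshold $\lambda$ as follows.

- If $\operatorname{rank}K_{SS}<2k$, then $L$ indexes a basis of $\operatorname{span}\{\phi_i:i\in S\}$, and $\lambda=0$.
- Otherwise $L$ has size $2k-1$ and is drawn with probability proportional to $\det K_{LL}$, and $\lambda=e_{2k}(S)/e_{2k-1}(S)$.

This takes polynomial time (Deshpande and Rademacher, 2010). Point $i$ is *heavy* for $(L,\lambda)$ if $\rho_i(L)>\lambda$. Its *weight* is $w_i=\min\{1,\rho_i(L)/\lambda\}$. When $\lambda=0$, the weight is $1$ for heavy points and $0$ for the others.

Lemma 5 shows that screening a $p$-sample leaves $\mathcal O(k/p)$ heavy points in expectation, and that the other points have expected total residual $\mathcal O(T)$.

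---

**Algorithm 1. Kernel $k$-means features in three rounds.**

Assume $k/\epsilon\le n$, since otherwise all of $K$ can be read. Put $p=\sqrt{k/(\epsilon n)}$. Draw independent samples $S_1,S_2,S_3$ of $[n]$ with rates

$$
p_1=p^2,\qquad p_2=\epsilon p,\qquad p_3=\min\{1,p/\epsilon\}.
$$

**Round 1.** Read the diagonal, $[n]\times S_1$ and $(S_2\cup S_3)\times S_2$.

1. For $t=1,2$, let $(L_t,\lambda_t)=\mathsf{Screen}(S_t)$, and let $H_t\subseteq[n]$ be its set of heavy points. The set $H_2$ is so far known only within $S_2\cup S_3$.
2. Form $A$ by keeping each $i\in S_3$ independently with probability equal to its weight for $(L_2,\lambda_2)$.

**Round 2.** Read $[n]\times L_2$ and $(H_1\cup A)\times A$.

3. Let $(L_3,\lambda_3)=\mathsf{Screen}(A\cap H_2)$ and $B=\{i\in H_1\cap H_2:\rho_i(L_3)>\lambda_3\}$.
4. Apply Lemma 7, with $t=\lceil k/\epsilon\rceil$, to the vectors $(I-\Pi_{L_2})\phi_i$ for $i\in A\setminus H_2$, each scaled to unit length. Call the selected set $L_4$.
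5. For $i\notin B$, let $u_i=\rho_i(L_t)$ for the first $t\in\{1,2,3\}$ with $\rho_i(L_t)\le\lambda_t$. Put $U=\sum_{i\notin B}u_i$. Form $L_5$ by including each $i\notin B$ independently with probability $\min\{1,ku_i/(\epsilon U)\}$. If $U=0$, let $L_5=\emptyset$.
6. Let $L=L_1\cup\dots\cup L_5$ and $H=H_2$. Let $M$ consist of the $\lceil pn/\epsilon^2\rceil$ points outside $H$ with the largest $\rho_i(L_2)$, or of all points outside $H$ if there are fewer. Let $N$ be the rest.

**Round 3.** Read $[n]\times L$ and $(H\cup M)\times B$.

7. Form the features (3) and return their top $s=\lceil k/\epsilon\rceil$ principal components.

---

**Theorem 2 (Kernel $k$-Means in Three Rounds).** *Let $K$ be any $n\times n$ kernel matrix and let $\epsilon\in(0,1)$. Run Algorithm 1 with $\epsilon$ divided by a suitable absolute constant. It reads $\mathcal O(nk/\epsilon)$ entries in three rounds, takes polynomial time, and returns $\mathcal O(k/\epsilon)$ features per point. With probability at least $0.9$, the output $\tilde X$ of any $\gamma$-approximate algorithm on these features satisfies*

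$$
\operatorname{cost}(\tilde X;\Phi)\le\gamma(1+\epsilon)\min_X\operatorname{cost}(X;\Phi).
$$

A run that would exceed the budget of entries is stopped and counted as a failure.

**Remark 2.** The three samples have different purposes. The sample $S_2$ separates the heavy points from the rest. The sample $S_3$ supplies the candidate set $A$, whose heavy members reduce $H_2$ to the much smaller set $B$. The sample $S_1$ makes this reduction affordable, because only the $\mathcal O(\epsilon n)$ points of $H_1$ need to be compared with $A$.

**Remark 3.** The set $L_5$ makes $\|X_\star^TR\|_F^2$ small for the single partition $X_\star$. The quantity $\nu$ concerns all partitions at once, and controlling it by independent sampling alone would cost a coupon-collector logarithm. This is why $L_4$ is selected deterministically from a larger candidate set.

### 3.3 Kernel $k$-Means in One or Two Rounds

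Say that an algorithm has a *finite ratio* if, on every input and with probability at least $0.9$, its partition costs at most a finite multiple of the optimum. The multiple may depend on $n$ and $k$.

**Theorem 3 (Fewer Rounds).**

*(a) The guarantee of Theorem 2 can be achieved in two rounds with $\mathcal O(n^{4/3}k^{2/3}+nk/\epsilon^4)$ entries.*

*(b) Let $k\ge4$ and $n\ge16k$. An algorithm with a finite ratio needs $\Omega(n^2)$ entries in one round and $\Omega(n^{4/3}k^{2/3})$ entries in two rounds. This holds even for the Gaussian RBF kernel.*

Thus the two-round complexity is $\Theta(n^{4/3}k^{2/3})$ for every $\epsilon\ge(k/n)^{1/12}$. In this range, the ratio $1+\epsilon$ costs no more than any other finite ratio, up to a constant factor.

## 4. Comparison to Methods That Read Whole Columns

Many Nyström methods learn about $K$ only through its diagonal and the columns of their landmarks. Examples are uniform sampling, adaptive sampling (Deshpande et al., 2006), and randomly pivoted Cholesky and its block version (Chen et al., 2022). We call these *column algorithms*. No column algorithm can match Theorem 2 in a fixed number of rounds.

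**Theorem 4 (Column Algorithms).** *Fix $r\ge2$, and let the constants depend on $r$.*

*(a) An $r$-round column algorithm achieves the guarantee of Theorem 2 with $\mathcal O(k(n/k)^{1/r}+k/\epsilon)$ columns.*

*(b) If $k\ge r+2$ and $n/k$ is sufficiently large, every $r$-round column algorithm with a finite ratio reads $\Omega(k(n/k)^{1/r})$ columns.*

For three rounds and fixed $\epsilon$, Algorithm 1 therefore saves a factor of order $(n/k)^{1/3}$ over every column algorithm.

## 5. Conclusion

Relative-error kernel $k$-means needs neither a coherence assumption nor a long chain of adaptive steps. Three rounds achieve the optimal $\Theta(nk/\epsilon)$ kernel evaluations, and two rounds do not. The saving comes from preserving the costs of partitions without approximating the kernel matrix.

Our results are theoretical, and we have not optimized the constants. We have also not determined the two-round complexity when $\epsilon<(k/n)^{1/12}$.

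## Appendix A. Proof of Theorem 1

Let $Z=\Phi(\Pi_{L\cup B}-\Pi_L)$. Its rows are $z_i=(\Pi_{L\cup B}-\Pi_L)r_i$. For $D\subseteq[n]$, let $Z_D$ be $Z$ with the rows outside $D$ set to zero. Then

$$
\Phi=\Phi\Pi_L+Z+R,\qquad \Psi=\Phi\Pi_L+Z_H+Z_M ,
$$

and the row spaces of $\Phi\Pi_L$, $Z$ and $R$ are mutually orthogonal. Hence

$$
\operatorname{cost}(X;\Psi)+\alpha-\operatorname{cost}(X;\Phi)=\|X^T\Phi\|_F^2-\|X^T\Psi\|_F^2=\|X^TR\|_F^2+\xi(X),
$$

where

$$
\xi(X)=\Big(\|X^TZ_{M\cup N}\|_F^2-\|X^TZ_M\|_F^2\Big)+2\langle X^TZ_H,X^TZ_N\rangle. \tag{4}
$$

This vanishes if $N=\emptyset$.

Deleting rows and projecting do not increase singular values. So if $Y$ has at most $k$ orthonormal columns and $D\cap H=\emptyset$, then

$$
\|Y^TZ_D\|_F^2\le\nu. \tag{5}
$$

The bracket in (4) is thus a difference of two numbers in $[0,\nu]$.

It remains to bound the inner product. For a cluster $J$, put

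$$
h_J=|J\cap H|,\qquad n_J=|J\cap N|,\qquad a_J=\sum_{i\in J\cap H}z_i,\qquad b_J=\sum_{i\in J\cap N}z_i .
$$

Only clusters with $h_J,n_J>0$ contribute, and the following sums range over them. By the Cauchy–Schwarz inequality,

$$
|\langle X^TZ_H,X^TZ_N\rangle|=\Big|\sum_J\frac{\langle a_J,b_J\rangle}{|J|}\Big|
\le\Big(\sum_J\frac{n_J\|a_J\|^2}{h_J|J|}\Big)^{1/2}\Big(\sum_J\frac{h_J\|b_J\|^2}{n_J|J|}\Big)^{1/2}. \tag{6}
$$

The contribution of $J$ to $\operatorname{cost}(X;Z_H)$ is

$$
\sum_{i\in J\cap H}\|z_i\|^2-\frac{\|a_J\|^2}{|J|}\ \ge\ \|a_J\|^2\Big(\frac1{h_J}-\frac1{|J|}\Big)\ \ge\ \frac{n_J\|a_J\|^2}{h_J|J|}.
$$

The first factor in (6) is therefore at most

$$
\|(I-XX^T)Z_H\|_F\le\|(I-XX^T)Z\|_F+\|Z_{M\cup N}\|_F\le\sqrt{\operatorname{cost}(X;\Phi)}+\sqrt V .
$$

Since $\|b_J\|^2\le n_J^2\tau$, the second sum in (6) is at most $\sum_Jh_J\tau\le|H|\tau$. It is also at most $\sum_J\|b_J\|^2/n_J$. This is at most $\nu$, by (5) applied to the columns $\mathbf 1_{J\cap N}/\sqrt{n_J}$. Substituting these bounds into (4) proves the theorem. ∎

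## Appendix B. Proof of Theorem 2

Section B.1 establishes four lemmas, and Section B.2 combines them.

### B.1 Technical Lemmas

**Lemma 5 (Screening).** *Fix $D\subseteq[n]$. Let $S$ be a $p$-sample of $D$, and let $(L,\lambda)=\mathsf{Screen}(S)$. Then*

$$
\mathbb E\,\lambda\le\frac{pT}k,\qquad \mathbb E\sum_{i\in D}w_i\le\frac{4k}p,\qquad \mathbb E\sum_{i\in D}\min\{\rho_i(L),\lambda\}\le4T .
$$

**Proof.** Let $t_i$ be the squared distance from $\phi_i$ to a best-fit $k$-dimensional linear subspace for all $n$ points, so that $\sum_it_i=T$. Put $g(S)=\frac1k\sum_{i\in S}t_i$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $K_{SS}$. The numbers $e_j(S)$ are their elementary symmetric polynomials. Each monomial of $e_{2k}$ contains at least $k$ factors $\sigma_j$ with $j>k$, so

$$
k\,e_{2k}(S)\le e_{2k-1}(S)\sum_{j>k}\sigma_j\le e_{2k-1}(S)\sum_{i\in S}t_i .
$$

Hence $\lambda\le g(S)$, which gives the first claim.

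For $i\in S'\subseteq D$, define

$$
\ell_i(S')=\begin{cases}1-e_{2k}(S'\setminus\{i\})/e_{2k}(S'),&\operatorname{rank}K_{S'S'}\ge2k,\\ \mathbf 1\big[\rho_i(S'\setminus\{i\})>0\big],&\text{otherwise.}\end{cases}
$$

In the first case these numbers sum to $2k$ over $i\in S'$. In the second they sum to at most the rank. We claim that every $i\in D$ satisfies

$$
\mathbb E[w_i\mid S]\le2\ell_i(S'),\qquad\text{where }S'=S\cup\{i\}. \tag{7}
$$

If $\operatorname{rank}K_{SS}<2k$, then $w_i=0$ unless $\rho_i(S)>0$, and in that case $\ell_i(S')=1$.

Otherwise put $\Delta=e_{2k}(S')-e_{2k}(S'\setminus\{i\})$. Adjoining $i\notin L$ to $L$ multiplies $\det K_{LL}$ by $\rho_i(L)$, so $\mathbb E[\rho_i(L)\mid S]=\Delta/e_{2k-1}(S)$. Since $e_{2k}(S')\le e_{2k}(S)+\Delta$, Jensen's inequality gives

$$
\mathbb E[w_i\mid S]\le\min\Big\{1,\frac{\Delta}{e_{2k}(S)}\Big\}\le\frac{2\Delta}{e_{2k}(S)+\Delta}\le2\ell_i(S').
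$$

This proves (7).

The set $S\cup\{i\}$ has the law of $S$ conditioned on $i\in S$. So for every function $f\ge0$,

$$
\sum_{i\in D}\mathbb E\big[\ell_i(S\cup\{i\})\,f(S\cup\{i\})\big]=\frac1p\,\mathbb E\Big[f(S)\sum_{i\in S}\ell_i(S)\Big]\le\frac{2k}p\,\mathbb Ef(S).
$$

Taking $f=1$ proves the second claim. Taking $f=g$ proves the third, because $\min\{\rho_i(L),\lambda\}=\lambda w_i\le g(S\cup\{i\})\,w_i$. ∎

**Lemma 6 (Sampling).** *Fix vectors $x_i,y_i$ and a number $\theta>0$. Let $A$ contain each $i$ independently with probability $\pi_i=\min\{1,\|y_i\|^2/\theta\}$. Then*

$$
\mathbb E\Big\|\sum_ix_iy_i^T-\sum_{i\in A}\frac{x_iy_i^T}{\pi_i}\Big\|_F^2\le\theta\sum_i\|x_i\|^2 .
$$

**Proof.** Indices with $\pi_i\in\{0,1\}$ contribute nothing to the difference. The others contribute independent centered terms with second moments $(\pi_i^{-1}-1)\|x_i\|^2\|y_i\|^2\le\theta\|x_i\|^2$. ∎

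**Lemma 7 (Selection).** *Given the Gram matrix $G$ of $v_1,\dots,v_m$ and an integer $t\ge1$, one can select at most $t$ of the vectors in polynomial time so that*

$$
\Big\|Q\Big(\sum_iv_iv_i^T\Big)Q\Big\|_2\le\frac{4\operatorname{tr}G}t
$$

*for every orthogonal projection $Q$ that annihilates the selected vectors.*

**Proof.** We may assume $m>t$ and $G\ne0$. Let $G'=G+\frac{\operatorname{tr}G}mI$, $a=\operatorname{tr}G'$ and $\delta=1/(2a)$. Starting from $P_0=G'^{-1}$, we delete one index at a time to obtain principal submatrices $P_j$ with

$$
P_j-j\delta I\succ0,\qquad \operatorname{tr}(P_j-j\delta I)^{-1}\le a .
$$

This holds for $j=0$. Suppose it holds for $j$, and put $Y=(P_j-j\delta I)^{-1}$. Since $\delta\|Y\|_2\le\frac12$, the matrix $P_j-(j+1)\delta I$ is positive definite. Its inverse $W=Y(I-\delta Y)^{-1}$ satisfies $Y\preceq W\preceq2Y$, and

$$
\operatorname{tr}W-\operatorname{tr}Y=\delta\operatorname{tr}(YW)\le\delta\operatorname{tr}W^2 .
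$$

Deleting index $i$ from $W^{-1}$ lowers the trace of its inverse by $(W^2)_{ii}/W_{ii}$. For the best $i$ this is at least $\operatorname{tr}W^2/\operatorname{tr}W\ge\delta\operatorname{tr}W^2$, which completes the step.

Select the $t$ deleted indices. The corresponding Schur complement of $G'$ is $P_t^{-1}$, whose norm is at most $1/(t\delta)=4\operatorname{tr}G/t$. Schur complements are monotone, so the same bound holds for that of $G$. The latter is the Gram matrix of the remaining vectors after the selected ones are projected out. Applying $Q$ can only decrease this Gram matrix. ∎

**Lemma 8 (From Costs to Ratios).** *In the setting of Theorem 1, suppose that $\|X_\star^TR\|_F^2\lesssim\epsilon T$, and that either $N=\emptyset$ or*

$$
V\lesssim T,\qquad\nu\lesssim\epsilon T,\qquad\min\{|H|\tau,\nu\}\lesssim\epsilon^2T. \tag{8}
$$

*If $\epsilon$ is below an absolute constant, a $\gamma$-approximate algorithm applied to the top $s=\lceil k/\epsilon\rceil$ principal components of $\Psi$ has ratio $\gamma(1+\mathcal O(\epsilon))$ for (1).*

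**Proof.** By Theorem 1 and (2), there is a constant $C$ with $|\xi(X)|\le C\epsilon\operatorname{cost}(X;\Phi)$ for all $X$, and with $\|X_\star^TR\|_F^2\le C\epsilon\operatorname{cost}(X_\star;\Phi)$.

A $\gamma$-approximate algorithm applied to the top $s$ principal components of a matrix is $\gamma'$-approximate for that matrix, where $\gamma'=\gamma(1+k/s)$ (Cohen et al., 2015a; Wang et al., 2019, Section 3.3). Since $\alpha\ge0$, its output satisfies

$$
(1-C\epsilon)\operatorname{cost}(\tilde X;\Phi)\le\operatorname{cost}(\tilde X;\Psi)+\alpha\le\gamma'\big(\operatorname{cost}(X_\star;\Psi)+\alpha\big)\le\gamma'(1+2C\epsilon)\operatorname{cost}(X_\star;\Phi).\qquad∎
$$

### B.2 Completing the Proof of Theorem 2

We apply Markov's inequality to fourteen nonnegative random variables, some of them conditionally on earlier choices. Each exceeds $140$ times its mean with probability at most $1/140$. Hence all the estimates below hold together with probability at least $0.9$.

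**Sizes and residuals.** Apply Lemma 5 to $S_1$ and $S_2$ with $D=[n]$. Given $(L_2,\lambda_2)$, the set $A\cap H_2=S_3\cap H_2$ is a $p_3$-sample of $H_2$, so the lemma applies to it with $D=H_2$. Also, $\mathbb E|A|$ is $p_3$ times the expected total weight for $(L_2,\lambda_2)$. Using $k=\epsilon p^2n$, we obtain

$$
|S_t|\lesssim p_tn\quad(t=1,2,3),\qquad |H_1|\lesssim\frac k{p_1}=\epsilon n,\qquad |H_2|\lesssim\frac k{p_2}=pn,
$$

$$
|A|\lesssim\frac{kp_3}{p_2}=\min\Big\{pn,\frac k{\epsilon^2}\Big\},\qquad |B|\lesssim\frac k{p_3}=\max\Big\{k,\frac{k\epsilon}p\Big\},\qquad |L_5|\lesssim\frac k\epsilon,
$$

$$
U\lesssim T,\qquad V_2:=\sum_{i\notin H_2}\rho_i(L_2)\lesssim T,\qquad \lambda_2\lesssim\frac{p_2T}k .
$$

**Number of entries.** Note that $p^2n^2=nk/\epsilon$.

- Round 1 reads $\lesssim n+p_1n^2+p_2p_3n^2\lesssim nk/\epsilon$ entries, since $p_2\le p_3$ and $p_2p_3\le p^2$.
- Round 2 reads $\lesssim nk+\epsilon n\cdot k/\epsilon^2+(pn)^2\lesssim nk/\epsilon$ entries.
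- In round 3 we have $|L|\lesssim k/\epsilon$ and $|H\cup M|\lesssim\min\{n,pn/\epsilon^2\}$. Hence $n|L|+|H\cup M||B|\lesssim nk/\epsilon$.

**The optimal partition.** For $i\notin B$, let $y_i=(I-\Pi_{L_t})\phi_i$ with $t$ as in step 5, so that $\|y_i\|^2=u_i$. For $i\in B$, let $y_i=0$. The projection $Q=I-\Pi_{L\cup B}$ satisfies $Q\phi_i=Qy_i$ for all $i$, and $Qy_i=0$ for $i\in L_5$.

If $U=0$, then $R=0$. Otherwise let $x_i$ be the rows of $X_\star$, and let $\pi_i$ be the probabilities of step 5. Then

$$
X_\star^TR=\Big(\sum_ix_iy_i^T-\sum_{i\in L_5}\frac{x_iy_i^T}{\pi_i}\Big)Q .
$$

Since $\sum_i\|x_i\|^2\le k$, Lemma 6 with $\theta=\epsilon U/k$ gives

$$
\|X_\star^TR\|_F^2\lesssim k\theta=\epsilon U\lesssim\epsilon T. \tag{9}
$$

**All partitions.** If $N=\emptyset$, Lemma 8 now applies. Suppose that $N\ne\emptyset$. Then $pn/\epsilon^2\le|M|<n$, so $p_3=p/\epsilon$ and $p_2/p_3=\epsilon^2$. Since $L_2\subseteq L$, the choice of $M$ gives

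$$
V\le V_2\lesssim T,\qquad |H|\tau\le|H_2|\,\frac{V_2}{|M|}\lesssim\epsilon^2T .
$$

It remains to bound $\nu$. If $\lambda_2=0$, then $\nu\le V_2=0$. Otherwise put $y_i'=(I-\Pi_{L_2})\phi_i$. Given $(L_2,\lambda_2)$, each $i\notin H_2$ lies in $A$ independently with probability $\pi_i'=\|y_i'\|^2/\theta'$, where $\theta'=\lambda_2/p_3$. Define

$$
\Sigma=\sum_{i\notin H_2}y_i'y_i'^T,\qquad\hat\Sigma=\sum_{i\in A\setminus H_2}\frac{y_i'y_i'^T}{\pi_i'}=\theta'\sum_{i\in A\setminus H_2}\frac{y_i'y_i'^T}{\|y_i'\|^2}.
$$

The conditional mean of $\operatorname{tr}\hat\Sigma$ is $V_2$, so $\operatorname{tr}\hat\Sigma\lesssim T$. Lemma 6, with both families of vectors equal to $y_i'$, gives

$$
\|\Sigma-\hat\Sigma\|_F^2\lesssim\theta'V_2\lesssim\frac{p_2T^2}{p_3k}=\frac{\epsilon^2T^2}k .
$$

The projection $Q'=I-\Pi_L$ satisfies $r_i=Q'y_i'$, and it annihilates $y_i'$ for $i\in L_4$. By Lemma 7,

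$$
\nu\le k\|Q'\hat\Sigma Q'\|_2+\sqrt k\,\|\Sigma-\hat\Sigma\|_F\le4\epsilon\operatorname{tr}\hat\Sigma+\sqrt k\,\|\Sigma-\hat\Sigma\|_F\lesssim\epsilon T. \tag{10}
$$

Thus (8) holds. Lemma 8 and a rescaling of $\epsilon$ complete the proof. ∎

## Appendix C. Proof of Theorem 3

### C.1 The Two-Round Algorithm

Let $S$ be a $p$-sample of $[n]$ with $p=(k/n)^{2/3}$. In round 1, read the diagonal and $[n]\times S$. Let $(L_1,\lambda_1)=\mathsf{Screen}(S)$, let $B=H$ be its set of heavy points, and let $M=\emptyset$.

Put $U=\sum_{i\notin H}\rho_i(L_1)$ and $\theta=\epsilon^4U/k$. Form $L_2$ by including each $i\notin H$ independently with probability $\min\{1,\rho_i(L_1)/\theta\}$, with $L_2=\emptyset$ if $U=0$. In round 2, read $[n]\times L_2$ and $B\times B$. Form the features (3) with $L=L_1\cup L_2$.

By Lemmas 5 and 6 and Markov's inequality, the following estimates hold together with probability at least $0.9$. We have $V\le U\lesssim T$, and the number of entries is

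$$
\lesssim pn^2+(k/p)^2+nk/\epsilon^4\lesssim n^{4/3}k^{2/3}+nk/\epsilon^4 .
$$

The argument for (9) gives $\|X_\star^TR\|_F^2\lesssim k\theta\lesssim\epsilon^4T$. In the argument for (10), every sampled point is now a landmark, so the first term vanishes and $\nu\lesssim\sqrt{k\theta U}\lesssim\epsilon^2T$. Lemma 8 proves part (a). ∎

### C.2 The Lower Bounds

Given a partition of $[n]$ into classes, place each class at its own vertex of a regular simplex. The Gaussian kernel is then $1$ within classes and a fixed smaller constant between classes. If there are exactly $k$ classes, they form the only $k$-partition of cost zero, and an algorithm with a finite ratio must output them. By averaging over the random bits, it suffices to consider a deterministic algorithm that reads at most $q$ entries of a random input.

Let $h=k-3$ and $z=\lceil(n/h)^{2/3}\rceil$. Then $z\ge4$ and $hz<n$. Draw a uniformly random *base partition* with $h$ small classes of size $z$ and one class containing the other points. Choose three distinct points uniformly from the union of the small classes. Remove them from their classes, and split them into a pair and a singleton in one of the three possible ways, uniformly at random. The result has exactly $k$ classes, and it is the input.

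Consider two events, both defined by the run on the base partition:

- $\mathcal E_1$: a first-round query joins a point of the triple to another point of its base class.
- $\mathcal E_2$: some query joins two points of the triple.

Each point of the triple is uniform on $[n]$, and its $z-1$ classmates are uniform among the other points. Also, given the base partition, the run is fixed and the triple is uniform among $hz$ points. Hence

$$
\Pr(\mathcal E_1)\le3\cdot\frac{2q}n\cdot\frac{z-1}{n-1},\qquad\Pr(\mathcal E_2)\le3q\Big/\binom{hz}2 .
$$

Both bounds are $\mathcal O\big(q/(n^{4/3}k^{2/3})\big)$.

If neither event occurs, the first-round answers on all three inputs agree with those on the base partition. The second-round queries therefore agree as well. No query joins two points of the triple, so the three inputs produce the same output, which is correct for at most one of them. The success probability is thus at most $\frac13+\Pr(\mathcal E_1)+\Pr(\mathcal E_2)$. This proves the two-round bound.

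With one round, the queries are fixed and the triple is uniform in $[n]$. The success probability is then at most $\frac13+3q/\binom n2$. ∎

## Appendix D. Proof of Theorem 4

### D.1 The Upper Bound

Let $D_0=[n]$. In round $t=1,\dots,r-1$, read the columns of a $(k/n)^{1-t/r}$-sample $S_t$ of $D_{t-1}$, together with the diagonal. Let $(L_t,\lambda_t)=\mathsf{Screen}(S_t)$, and let $D_t$ be the set of its heavy points in $D_{t-1}$. Lemma 5 gives

$$
\mathbb E|D_t|\le4k(n/k)^{1-t/r},\qquad\mathbb E|S_t|\le4k(n/k)^{1/r}.
$$

Put $B=D_{r-1}$, and put $u_i=\rho_i(L_t)$ for $i\in D_{t-1}\setminus D_t$. Their sum $U$ satisfies $\mathbb EU\le4rT$. Sample further landmarks as in step 5 of Algorithm 1, and let $L$ consist of these and all the sets $L_t$. In round $r$, read the columns of $L\cup B$.

Estimate (9) holds as before. Markov's inequality and Lemma 8 with $N=\emptyset$ prove part (a). ∎

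### D.2 The Lower Bound

We use the simplex instances of Appendix C.2, and a deterministic algorithm that reads at most $c$ columns. Put

$$
h=\Big\lfloor\frac{k-3}{r-1}\Big\rfloor,\qquad x=\frac nh,\qquad z_0=x,\qquad z_t=\lceil3x^{1-t/r}\rceil\quad(1\le t\le r).
$$

Draw a uniformly random labeled base partition with the following classes:

- for each $t=1,\dots,r-1$, a *level* of $h$ classes of size $z_t$;
- one class of size $z_r=3$, called the triple;
- $k-3-(r-1)h$ singletons;
- one class containing the other points, which is nonempty when $n/k$ is large.

The input is obtained by splitting the triple at random into a pair and a singleton. It has exactly $k$ classes. If the run on the base partition reads no column of the triple, then the three possible inputs produce the same output.

In the run on the base partition, reading a column *exposes* the class of that point. We reveal the label of the class as well. Given the exposed classes, the unexposed points are uniformly arranged among the unexposed classes.

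Call round $t$ *safe* if at least $hz_{t-1}/2$ points are unexposed when it begins. Round 1 is safe. In a safe round $t$, a given unexposed class of size at most $z_t$ becomes exposed with conditional probability at most

$$
\frac{c\,z_t}{hz_{t-1}/2}\le\beta:=\frac{8c}{hx^{1/r}} .
$$

Suppose that rounds $1,\dots,t$ are safe and round $t+1\le r$ is not. Then more than half the classes of level $t$ were exposed in safe rounds among the first $t$. By Markov's inequality this has probability at most $2t\beta$. The triple is exposed in a safe round with probability at most $r\beta$. Altogether it is exposed with probability at most

$$
r\beta+\sum_{t<r}2t\beta=r^2\beta .
$$

The success probability is thus at most $\frac13+r^2\beta$. For fixed $r$ we have $h=\Theta(k)$, so success probability $0.9$ forces $c=\Omega(k(n/k)^{1/r})$. ∎

## References

A. Aggarwal, A. Deshpande and R. Kannan. Adaptive sampling for $k$-means clustering. *APPROX*, 2009.

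J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

H. Black, A. Mazumdar and B. Saha. Learning partitions with optimal query and round complexities. arXiv:2505.05009, 2025.

D. Chakrabarty, A. Dudeja and D. Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.

Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.

M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. *STOC*, 2015a.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015b.

A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. *FOCS*, 2010.

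A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

P. Drineas, R. Kannan and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM Journal on Computing*, 36, 2006.

M. Fernández, D. P. Woodruff and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *ICML*, 2019. arXiv:1905.06394.

V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.

P. Indyk. Sublinear time algorithms for metric space problems. *STOC*, 1999.

C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017. arXiv:1605.07583.

S. Wang, A. Gittens and M. W. Mahoney. Scalable kernel $k$-means clustering with Nyström approximation: Relative-error bounds. *Journal of Machine Learning Research*, 20, 2019. arXiv:1706.02803.
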